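# Gaussian Error Feedback Makes Compression Free for Non-Smooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback lets SGD compress its updates at no asymptotic cost when the objective is smooth. For non-smooth convex objectives, the known rate at compression factor $\delta$ is $1/\sqrt{\delta T}$. This loss has been regarded as unavoidable, and lower bounds confirm it for memoryless quantizers and for zero-respecting methods.

We show that it can be avoided. With $\delta d$ bits per step on average, and with every gradient evaluated at a point decoded by the receiver, we obtain the rate $O(1/\sqrt T+1/(\delta T))$. Compression also remains free for heterogeneous workers and for non-convex Lipschitz functions.

We then determine the number of bits needed for accuracy $\varepsilon$ in high dimension. It is $\Theta(d/\varepsilon^{2/3})$, compared with $d/\varepsilon^2$ for standard error feedback. The lower bound holds for every encoder. The matching protocol uses quasi-polynomially many gradients, and polynomially many suffice to come within any fixed power of $d$ of the bound.

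## 1 Introduction

Data-parallel training evaluates gradients at a shared model and changes that model only through messages. To shorten the messages, SGD with error feedback (EF-SGD) applies a compressor $\mathcal C$ and remembers what was lost:
$$
x_{t+1}=x_t-\mathcal C(\gamma g_t+e_t),\qquad e_{t+1}=\gamma g_t+e_t-\mathcal C(\gamma g_t+e_t).
$$
The compressor is $\delta$-approximate if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$. Such a compressor needs $\Omega(\delta d)$ bits (Safaryan et al., 2022).

Karimireddy, Rebjock, Stich and Jaggi (2019) proved that on smooth functions $\delta$ affects only a higher-order term of the rate. In this sense compression is free. On non-smooth convex functions they obtained $O(1/\sqrt{\delta T})$ and described the dependence on $\delta$ as unavoidable. At that rate compression saves nothing, since accuracy $\varepsilon$ costs order $d/\varepsilon^2$ bits for every $\delta$. They also left the case of several workers open.

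We ask how many bits non-smooth optimization really needs.

**The model.** There are $n$ workers and a server, with shared randomness. The objective is $f=\frac1n\sum_i f_i$ on $\mathbb R^d$. In one *step* the server announces a point, and worker $i$ receives a stochastic subgradient of $f_i$ at that point. Workers have no other access to $f$, but they have unlimited memory and private randomness.

Between steps the server may read messages from the workers. Messages are prefix-free, so silence carries no information. The announced points and the output depend only on the bits read and the shared randomness. We count steps and the expected number of bits sent by the workers.

For $n=1$ this model contains EF-SGD with any finite-bit compressor. The worker can then compute the announced points itself, so all communication is counted. With the roles exchanged, the same model describes a server that broadcasts a compressed model to stateless clients.

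**Assumption A (Objective).** Each $f_i$ is convex and $G$-Lipschitz, and $f$ has a minimizer $x^\star$ with $\|x^\star\|\le R$. We write $f^\star=f(x^\star)$ and $\kappa=GR/\varepsilon\ge1$.

**Gaussian error feedback.** The usual analysis needs the compression error to change the gradient only slightly, and this fails at a kink. We instead make the error exactly Gaussian. A subgradient at the decoded point is then an unbiased gradient of a smoothed objective at the intended point. The cost of such a message is proportional to the *squared* distance between the intended point and the server's guess. Acceleration produces a trajectory that is easy to guess.

**Our contributions.**

1. In high dimension, every protocol needs $\Omega(d\kappa^{2/3})$ bits, even with exact gradients (Theorem 1).
2. Compression is free for non-smooth convex functions. One worker attains $O(1/\sqrt T+1/(\delta T))$. With $n$ heterogeneous workers, the leading terms are those of uncompressed mini-batch SGD (Theorem 2).
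3. For non-convex Lipschitz functions, the usual number of steps suffices with $O(1+d\varepsilon^{4/3})$ bits per step (Theorem 3).
4. With more gradient evaluations, $O(d\kappa^{2/3})$ bits suffice. This matches the lower bound up to a constant factor (Theorem 4).

Our upper bounds use a specific randomized compressor. They are not claims about every $\delta$-approximate one. Complete proofs are in the appendix.

## 2 Significance and Related Work

**Error feedback on non-smooth functions.** Error feedback goes back to Seide et al. (2014) and was analyzed by Stich et al. (2018). Later non-smooth guarantees keep the compression factor in the leading term (Sokolov and Richtárik, 2024; Islamov et al., 2025). Islamov et al. also prove a lower bound of $\Omega(1/\sqrt{\delta T})$ for zero-respecting methods that use a prescribed sparsifier. Theorem 2 shows that this barrier is not a consequence of the bit budget.

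**Information-constrained optimization.** If the encoder sees only the current gradient, $\Omega(d\kappa^2)$ bits are necessary for stochastic problems, even when quantizers are chosen adaptively (Mayekar and Tyagi, 2020; Acharya et al., 2021). Lin, Kostina and Hassibi (2022) allow an encoder with memory, for smooth strongly convex functions. Our results show that in the non-smooth case memory changes the exponent of $\kappa$ from $2$ to $2/3$.

**Local computation.** If workers may query gradients at private points, $O(\kappa)$ rounds of communication suffice (Scaman et al., 2018; Lan et al., 2020). Our model, like EF-SGD, has no private queries. With them, a single worker could solve the problem alone.

**Smoothing and parallel optimization.** Gaussian smoothing with acceleration is the main tool for parallel non-smooth optimization (Duchi et al., 2012; Bubeck et al., 2019; Carmon et al., 2023). From this line we take the accelerated proximal outer loop with a stochastic inner loop, and the reweighting of nearby Gaussian samples. Sending one vector per round of these methods would cost $\tilde O(d^{4/3}\kappa^{2/3})$ bits, which is no better than $d\kappa^2$ once $d\ge\kappa^4$.

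**Other borrowed tools.** Transmitting a sample with a prescribed law is known as channel simulation (Harsha et al., 2010; Li and El Gamal, 2018). Hegazy et al. (2024) already proposed using exactly Gaussian compression error for randomized smoothing. Our lower bound combines the chain of Nemirovski (1994) with a subspace penalty like the one Marsden et al. (2022) use for memory lower bounds. Algorithm 2 uses the nested projections of level methods (Lemaréchal et al., 1995). It adds noise to control adaptivity, as in Dwork et al. (2015).

## 3 A Counterexample for Every Compression Scheme

We first show what no protocol can achieve.

**Counterexample.** Let $E$ be a random subspace of dimension $\lceil d/2\rceil$, and let $v_1,\dots,v_J$ be random orthonormal vectors in $E$. Put $\alpha=J^{-1/2}$ and $\gamma=\alpha/(2J)$, and define
$$
f(x)=\max\Big\{\operatorname{dist}(x,E)-\alpha,\ \ \|x\|-1-\alpha,\ \ \max_{i\le J}\big(\langle v_i,x\rangle-i\gamma\big)\Big\}.\tag{1}
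$$
This function is convex and $1$-Lipschitz. Its minimum $-\alpha$ is attained at the unit vector $-\alpha\sum_i v_i$.

**Theorem 1 (Lower bound).** There are constants $c,C>0$ with the following property. Let $n=1$, $\kappa\ge C$ and $d\ge C\kappa^6\log(T\kappa)$. Suppose a protocol takes at most $T$ steps and has expected error at most $\varepsilon$ on every function satisfying Assumption A. Then on some such function it sends at least $c\,d\kappa^{2/3}$ bits in expectation. This holds even with exact values and subgradients.

*Proof sketch.* The vectors $v_i$ are discovered one at a time, and only by queries within distance $\alpha$ of $E$. After every $O(J^{2/3})$ discoveries, such a query must lie far from the span of the earlier ones we selected. The server therefore has to name $\Omega(J^{1/3})$ robustly independent points near $E$. Each costs $\Omega(d)$ bits, and $J\asymp\kappa^2$.

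## 4 Convergence with Gaussian Error Feedback

**Assumption B (Oracle).** At a point $x$, worker $i$ receives an unbiased estimate of a subgradient $\nabla f_i(x)$ with variance at most $\sigma^2$. Given the query points, the estimates are independent across workers and steps. For almost every $x$,
$$
\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2 .
$$

The choice $\zeta=G$ is always valid, so we assume $\zeta\le G$. For one worker, $\zeta=0$.

We call $N(0,r^2I/d)$ *Gaussian noise of radius $r$*. Our compressor is the following standard primitive.

**Lemma 1 (Gaussian compressor).** Suppose a worker knows $h$, and both parties know a guess $\hat h$ and a radius $r>0$. There is a procedure $\mathrm{Send}(h;\hat h,r)$ after which both know $h+\xi$. Conditionally on the past, $\xi$ is Gaussian noise of radius $r$. The expected number of bits is
$$
O\big(1+d\,\|h-\hat h\|^2/r^2\big).
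$$

The guess affects the cost but not the law of the result. If $\hat h$ is the previously decoded value, then $h-\hat h$ is the new increment plus the previous error. This is how error feedback enters.

Algorithm 1 halves an error bound $\Delta$. We run it for $\Delta=GR,\,GR/2,\dots$, starting at $0$. Its parameters are listed in Appendix A.3.

> **Algorithm 1: Gaussian error feedback (one phase)**
>
> Each worker $i$ sets $x^i=x_0$ and $z^i=0$, with public copies $Y^i=x_0$ and $Z^i=0$.
>
> For $k=1,\dots,6K$:
>
> 1. Set $y^i:=(1-\theta_k)x^i+\theta_kz^i$ and $u_0^i:=y^i$.
> 2. Set $Y^i:=\mathrm{Send}\big(y^i;\,(1-\theta_k)Y^i+\theta_kZ^i,\,r\big)$.
> 3. For $t=0,\dots,M-1$:
>    - The server announces $U_t:=\frac1n\sum_i\mathrm{Send}(u_t^i;\,Y^i,\sqrt n\,s)$.
>    - Worker $i$ averages $b$ stochastic gradients at $U_t$ to get $g_t^i$.
>    - It sets $u_{t+1}^i:=u_t^i-\eta\big(g_t^i+\lambda(u_t^i-y^i)\big)$.
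> 4. Set $x^i:=\frac1M\sum_{t<M}u_t^i$ and $z^i:=z^i+(x^i+u_M^i-2y^i)/(3\theta_k)$.
> 5. Set $Z^i:=\mathrm{Send}(z^i;\,Z^i,Kr)$.
>
> Output $\frac1n\sum_i\mathrm{Send}(x^i;\,Y^i,\sqrt n\,s)$.

**Theorem 2 (Non-smooth convex convergence).** Under Assumptions A and B, the method reaches expected error $\varepsilon$ in
$$
O\Big(\kappa^2+\frac{\sigma^2R^2}{n\varepsilon^2}\Big)
$$
steps. The expected number of bits, averaged over workers, is
$$
O\Big(\kappa^2+d\kappa+d\kappa^{6/5}\Big(\frac{\zeta^2}{nG^2}\Big)^{1/5}\Big).
$$

*Proof sketch.* Take $n=G=R=1$. There are $O(K)$ outer iterations with $K\asymp1/\varepsilon$, and each sends two messages of $O(d)$ bits. The accelerated potential shows that inner iterates have mean squared distance $O(K^{-3})$ from the public point $Y$. Smoothing allows noise of radius $s\asymp\varepsilon$. Each of the $O(\varepsilon^{-2})$ inner messages therefore costs only $O(1+d\varepsilon)$ bits on average.

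**Remark 1 (Compression is free).** Allow $T$ steps and an average of $\delta d\ge1$ bits per worker per step. Solving for $\varepsilon$ in Theorem 2 gives
$$
\mathbb Ef(\hat x)-f^\star=O\left(\frac{GR}{\sqrt T}+\frac{\sigma R}{\sqrt{nT}}+\frac{GR}{\delta T}+\frac{G^{2/3}\zeta^{1/3}R}{n^{1/6}(\delta T)^{5/6}}\right).
$$
The first two terms are the rate of uncompressed mini-batch SGD. For one worker, or for identical $f_i$, they dominate once $T\ge\delta^{-2}$. This is the threshold that Karimireddy et al. found for smooth functions. In general they dominate once $T\ge\delta^{-2}+\delta^{-5/2}\zeta/(G\sqrt n)$.

The same compressor helps without convexity. Let $\partial_\beta f(x)$ be the closed convex hull of the gradients of $f$ within distance $\beta$ of $x$.

**Theorem 3 (Non-smooth non-convex convergence).** Let $n=1$, and let $f$ be $G$-Lipschitz with $f(0)-\inf f\le\Delta$. Suppose Assumption B holds wherever $f$ is differentiable. Put $V^2=G^2+\sigma^2$, and let $\varepsilon\le G$ and $d\ge2\ln(8G/\varepsilon)$. There is a protocol with $\mathbb E\operatorname{dist}(0,\partial_\beta f(\hat x))\le\varepsilon$ that takes
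$$
O\big(V^2(\Delta+G\beta)/(\beta\varepsilon^3)\big)
$$
steps and sends $O\big(1+d(\varepsilon/V)^{4/3}\big)$ expected bits per step on average.

For $\beta\le\Delta/G$, this is the step count of Cutkosky et al. (2023) without compression.

## 5 The Optimal Number of Bits

From now on $n=1$. Algorithm 1 pays for fresh noise at every query. It would be cheaper to send only increments and keep the old noise. The difficulty is that old noise biases all later gradients, and the iterates then become correlated with it.

The worker knows this noise, however, and can remove its effect by extrapolation. Let $F(x)=\mathbb Ef(x+\xi)$, where $\xi$ is Gaussian noise of radius $s$.

**Lemma 2 (Denoising).** Let $0<\rho\le1/16$, and let $m,Q\ge1$ be integers. Suppose the worker knows $x$ and both parties know $X$, where $X-x$ is Gaussian noise of radius $\sqrt\rho\,s$ independent of $x$. Using $Q$ steps and no bits, the worker can compute $\tilde g$ with
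$$
\mathbb E\|\tilde g-\nabla F(x)\|\le G(2\sqrt\rho)^{m+1}+(2ed)^m\sqrt{2(G^2+\sigma^2)/Q}.
$$

We combine the lemma with a descent method whose velocity changes slowly. Let $B_R$ be the ball of radius $R$ about the origin. The parameters are listed in Appendix A.6.

> **Algorithm 2: Reusing the noise (one phase)**
>
> Start with a public point $x_0\in B_R$, and set $X=x_0$ and $Z=z_{-1}=0$.
>
> For $t=0,\dots,9Kd$:
>
> 1. If $d$ divides $t$, set $X:=\mathrm{Send}(x_t;X,r)$ and $Z:=\mathrm{Send}(z_{t-1};Z,R/\sqrt K)$.
> 2. Add shared Gaussian noise to a copy of $X$, so that its total noise has radius $\sqrt\rho\,s$. Compute $\tilde g_t$ from this copy as in Lemma 2.
> 3. Set $g_t:=\tilde g_t+e_t$, where $e_t$ is private and uniform in $B_\tau$.
> 4. Let $P_t:=\{z\in B_R:\langle g_l,z-x_l\rangle\le-\Delta/4\text{ for all }l\le t\}$. Stop if $P_t$ is empty or $t=9Kd$. Send one bit to report this decision.
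> 5. Let $z_t$ be the point of least norm in $P_t$, and set $x_{t+1}:=x_t+\theta(z_t-x_t)$.
> 6. Set $X:=X+\mathrm{Send}\big(x_{t+1}-x_t;\ \theta(Z-X),\ r/\sqrt d\big)$.
>
> Transmit and output a point nearest to $x_t$ in a fixed $s$-net of $B_R$.

**Theorem 4 (Upper bound on bits).** Let Assumptions A and B hold, and let $d\ge C\kappa^3$ for a sufficiently large constant $C$. For every integer $m\ge1$, there is a protocol with expected error at most $\varepsilon$ that takes $(1+\sigma^2/G^2)\,d^{O(m)}$ steps and sends
$$
O\big(d^{1+3/m}\kappa^{2/3}\big)
$$
bits in expectation. The implied constants are absolute.

*Proof sketch.* The sets $P_t$ are nested, so the squared displacements of $z_t$ over disjoint time intervals sum to at most $R^2$. During each of $O(K)$ blocks, $x_t$ therefore typically strays only $O(RK^{-3/2})$ from its predicted path. The whole block costs $O(d)$ bits when this distance is comparable to $\sqrt\rho\,\varepsilon/G$. That holds for $K\asymp(\kappa^2/\rho)^{1/3}$.

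Taking $m=\lceil\log d\rceil$ and applying Theorem 1 gives the exact order.

**Corollary.** There are constants $c,C>0$ such that the following holds. Let $\kappa\ge C$, $d\ge\kappa^7$ and $\sigma\le G$. For every step budget between $d^{C\log d}$ and $\exp(cd/\kappa^6)$, the minimax expected number of bits is
$$
\Theta\big(d\,(GR/\varepsilon)^{2/3}\big).
$$

## 6 Conclusion

Smoothness is not needed for compression to be free. In high dimension, non-smooth convex optimization through a compressed channel costs $\Theta(d\kappa^{2/3})$ bits.

One gap remains. With the optimal $O(\kappa^2)$ steps, our bounds place the cost between $d\kappa^{2/3}$ and $d\kappa$. Both ends give the same leading term in the convergence rate, but the best higher-order term is open. For several workers we have compressed only the uplink, and we do not know whether the term involving $\zeta$ is necessary. The results are theoretical, and Algorithm 2 in particular is not intended as a practical method.

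# Appendix

## A Missing Proofs

We write $\lesssim$ for inequality up to an absolute constant. The smoothing $F$ of radius $s$ has the following standard properties:

- $|F-f|\le Gs$ and $\nabla F(x)=\mathbb E\nabla f(x+\xi)$.
- $\nabla F$ is $(G\sqrt d/s)$-Lipschitz.
- If $f$ is convex, then $F$ is convex and $F\ge f$.

### A.1 Proof of the lower bound (Theorem 1)

Rescale so that $G=R=1$. Take $J=\lfloor(\kappa/16)^2\rfloor$ in (1), so that $\alpha\ge16\varepsilon$. Realize $E$ as the kernel of a standard Gaussian matrix $\Gamma$ with $q=\lfloor d/2\rfloor$ rows. The oracle returns the value and a fixed subgradient of the first active piece of (1). We treat the output as query number $T+1$.

**A simulated oracle.** Let $f^{(k)}$ be (1) with only $v_1,\dots,v_k$ present. The simulation keeps a counter $k$, initially $0$. On a query $x$, it increases the counter by one if $k<J$ and
$$
f^{(k)}(x)\le-(k+\tfrac12)\gamma.\tag{2}
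$$
It then answers according to the function indexed by the updated counter.

Every query that arrives while the counter is at most $k$ is determined by the protocol's randomness, $E$, and $v_1,\dots,v_k$. Given these, each $v_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension at least $d/4$.

Let $\mathcal E_1$ be the event that every query $x$, arriving with counter $k$, satisfies
$$
|\langle v_i,x\rangle|\le\gamma\|x\|/8\qquad\text{for all }i>k.
$$
By concentration on the sphere, $\mathcal E_1$ fails with probability at most $2(T+1)J^2e^{-d\gamma^2/512}$. Since $\gamma^2=1/(4J^3)$, this is at most $1/40$ for large $C$.

On $\mathcal E_1$ the simulation agrees with the true oracle. To see this, suppose a piece $i>k$ is active in $f(x)$. Then $\|x\|-1-\alpha\le\gamma\|x\|/8$, so $\|x\|\le3$. All inner products with index above $k$ are therefore at most $3\gamma/8$ in absolute value. This forces $i=k+1$ and implies (2). The updated function thus contains every active piece of $f$.

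Suppose also that the output $x$ has error less than $\alpha/4$. Then $\|x\|\le2$ and $\langle v_J,x\rangle<-\alpha/4$. On $\mathcal E_1$ this is possible only if the counter has already reached $J$.

**Success produces independent points near $E$.** Put $j=\lceil(48J)^{2/3}\rceil$ and $L=\lfloor(J-1)/j\rfloor$, so that $L\gtrsim\kappa^{2/3}$. For $l\le L$, let $p_l$ be the query that moves the counter from $lj$ to $lj+1$, if there is one. Define
$$
w_l=j^{-1/2}\sum_{(l-1)j<i\le lj}v_i .
$$
By (2), we have $\operatorname{dist}(p_l,E)\le\alpha$, $\|p_l\|\le2$, and $\langle v_i,p_l\rangle\le-(lj-i+\frac12)\gamma$ for $i\le lj$. Summing over the last $j$ indices gives
$$
\langle w_l,p_l\rangle\le-\gamma j^{3/2}/2\le-12\alpha .
$$

Let $\Pi_l$ project onto the span of those $p_1,\dots,p_{l-1}$ that exist. It is determined by the protocol's randomness, $E$, and $v_1,\dots,v_{(l-1)j}$. Given these, $w_l$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. Hence $\mathbb E\|\Pi_lw_l\|^2\le4L/d$.

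By Markov's inequality, the event $\mathcal E_2$ that $\|\Pi_lw_l\|\le\alpha$ for all $l$ fails with probability at most $4L^2J/d\le1/40$. The event $\mathcal E_3=\{\|\Gamma\|\le2\sqrt d\}$ also fails with probability at most $1/40$. On $\mathcal E_2\cap\mathcal E_3$, if the counter reaches $J$, then for all $l\le L$,
$$
\|(I-\Pi_l)p_l\|\ge|\langle w_l,p_l\rangle|-\|\Pi_lw_l\|\,\|p_l\|\ge10\alpha,\qquad\|\Gamma p_l\|\le2\alpha\sqrt d .\tag{3}
$$

**Counting.** Fix points $p_1,\dots,p_L$, each at distance at least $10\alpha$ from the span of its predecessors. Given $\Gamma p_1,\dots,\Gamma p_{l-1}$, the vector $\Gamma p_l$ is an isotropic Gaussian with variance at least $100\alpha^2$ per coordinate. A Gaussian gives the most mass to a ball when the ball is centered at its mean. The conditional probability that $\|\Gamma p_l\|\le2\alpha\sqrt d$ is therefore at most
$$
\Pr(\chi_q^2\le d/25)\le\Pr(\chi^2_q\le q/8)\le(e^{7/8}/8)^{q/2}\le2^{-d/4}.
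$$

Let $B=Ld/8$. For fixed shared randomness, transcripts of at most $B$ bits generate at most $2^{B+1}(T+1)^L$ tuples of $L$ queries. This family does not depend on $\Gamma$. The probability that any of its tuples satisfies (3) is at most
$$
2^{B+1}(T+1)^L\,2^{-Ld/4}\le1/40 .
$$

Thus, with probability at least $9/10$, the protocol sends more than $B$ bits or has error at least $\alpha/4$. By Markov's inequality, the second event has probability at most $1/4$. The expected number of bits, averaged over (1), is therefore at least $B/2\gtrsim d\kappa^{2/3}$. ∎

### A.2 Proof for the Gaussian compressor (Lemma 1)

Let $P=N(h,r^2I/d)$, $\hat P=N(\hat h,r^2I/d)$ and $a^2=d\|h-\hat h\|^2/r^2$. Under $P$, the log-density ratio $\Lambda=\ln(dP/d\hat P)$ has law $N(a^2/2,a^2)$. Put $\ell=\max\{0,\lceil\Lambda\rceil\}$ and $\pi_j=P(\ell=j)$. Then $\mathbb E_P\ell\le a^2/2+a+1$.

The worker privately draws $j\sim\pi$. It scans fresh shared samples $y_1,y_2,\dots$ from $\hat P$, and accepts a sample $y$ with probability $\mathbf 1\{\ell(y)=j\}\,e^{\Lambda(y)-j}$. Each trial succeeds with probability $\pi_je^{-j}$, and the accepted sample has law $P(\cdot\mid\ell=j)$. Averaged over $j$, its law is $P$.

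The worker sends the index $I$ of this sample with the Elias code, using at most $2\log_2I+1$ bits. By Jensen's inequality,
$$
\mathbb E\ln I\le\sum_j\pi_j\big(j+\ln(1/\pi_j)\big)\le2\,\mathbb E_P\ell+1\lesssim1+a^2 .
$$
Here we bounded the entropy of $\pi$ by its cross-entropy against the distribution $2^{-j-1}$. ∎

**Remark 2 (Running time).** This exact procedure can be slow. For a polynomial-time version, fix $0<\omega\le1/2$. Write $P$ as the law of a sum of $N=\lceil C(1+a^2)\log(1/\omega)\rceil$ independent, identically distributed Gaussians, and do the same for $\hat P$. For each summand the density ratio is at most $e$ outside an event of probability $\omega$. After $N$ is sent, rejection sampling with acceptance probability $\min\{1,\text{ratio}/e\}$ transmits each summand with $O(1)$ expected trials and bits. This takes $O(N)$ bits and $O(dN)$ time in expectation, with total variation error at most $N\omega$.

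### A.3 Proof of convex convergence (Theorem 2)

Consider a phase with $\mathbb Ef(x_0)-f^\star\le\Delta\le GR$. Put $\chi=GR/\Delta$ and $c_0=1/50$, and set
$$
K=\Big\lceil\max\Big\{\chi,\Big(\frac{\chi^6\zeta^2}{nG^2}\Big)^{1/5}\Big\}\Big\rceil,\qquad M=\Big\lceil\frac{\chi^2}{c_0^2K}\Big\rceil,\qquad b=\max\Big\{1,\Big\lceil\frac{\sigma^2}{nG^2}\Big\rceil\Big\},
$$
$$
s=\frac{c_0\Delta}{G},\qquad\lambda=\frac{c_0\Delta K^2}{R^2},\qquad\eta=\frac1{\lambda M},\qquad r^2=\Big(n+\frac{\chi^2\zeta^2}{G^2K}\Big)\frac{R^2}{K^3}.
$$
Since $K\le2\chi^2$, we have $M\ge4$ and $KM\lesssim\chi^2$. Also $\eta G^2\le c_0\Delta/K$.

Let $a_0=K$, define $a_k>0$ by $a_k^2-a_k=a_{k-1}^2$, and put $\theta_k=1/a_k$. Each increment $a_k-a_{k-1}$ lies in $[\frac12,1]$. So for $N=6K$ we have $4K\le a_N\le7K$.

Variables without a worker index denote averages over workers. All updates are linear, so the averages obey the same recursions. Given the past, $U_t-u_t$ is Gaussian noise of radius $s$. Hence $g_t$ has conditional mean $\nabla F(u_t)$ and conditional second moment at most $G^2+\sigma^2/(nb)\le2G^2$.

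**The inner loop.** Condition on the start of an outer iteration and fix a point $w$. With $h_t=g_t+\lambda(u_t-y)$,
$$
\langle h_t,u_t-w\rangle=\frac{\|u_t-w\|^2-\|u_{t+1}-w\|^2}{2\eta}+\frac\eta2\|h_t\|^2 .
$$
Because $\eta\lambda\le1/4$, the last term is at most $\eta\|g_t\|^2+\frac\lambda4\|u_t-y\|^2$. Moreover,
$$
2\langle u_t-y,u_t-w\rangle=\|u_t-y\|^2+\|u_t-w\|^2-\|y-w\|^2 .
$$
Take expectations, average over $t<M$, and use convexity. With $\bar u=\frac1M\sum_{t<M}u_t$ this gives
$$
\mathbb E\Big[F(\bar u)-F(w)+\frac\lambda{4M}\sum_{t<M}\|u_t-y\|^2\Big]\le\frac\lambda2\,\mathbb E\big[2\|y-w\|^2-\|\bar u-w\|^2-\|u_M-w\|^2\big]+2\eta G^2 .
$$

Define
$$
p=\frac{\bar u+u_M+y}{3},\qquad S=\frac1M\sum_{t<M}\|u_t-y\|^2+\|u_M-y\|^2 .
$$
Expanding around the mean $p$ of the three points shows that
$$
\|\bar u-w\|^2+\|u_M-w\|^2+\|y-w\|^2\ge3\|p-w\|^2+\tfrac12\|u_M-y\|^2 .
$$
Therefore
$$
\mathbb E\Big[F(\bar u)-F(w)+\frac\lambda4S\Big]\le\frac{3\lambda}2\big(\|y-w\|^2-\mathbb E\|p-w\|^2\big)+\frac{2c_0\Delta}K .\tag{4}
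$$

**The outer loop.** Let $x_k,z_k,S_k$ be the values produced by iteration $k$. Apply (4) with $w=(1-\theta_k)x_{k-1}+\theta_kx^\star$. Then
$$
\bar u=x_k,\qquad y-w=\theta_k(z_{k-1}-x^\star),\qquad p-w=\theta_k(z_k-x^\star).
$$
Let $D_k=\mathbb EF(x_k)-F(x^\star)$. Bound $F(w)$ by convexity, multiply by $a_k^2$, and use $(1-\theta_k)a_k^2=a_{k-1}^2$. Summing over $k$ gives
$$
a_N^2D_N+\frac{\lambda K^2}4\sum_k\mathbb ES_k\le K^2D_0+\frac32\lambda R^2+12c_0\Delta\,a_N^2 .\tag{5}
$$
We have $D_0\le(1+c_0)\Delta$. The output is $x_N$ plus Gaussian noise of radius $s$, so its expected error is
$$
\mathbb EF(x_N)-f^\star\le D_N+c_0\Delta\le\frac{1+2.5c_0}{16}\Delta+13c_0\Delta<\frac\Delta2 .
$$
Since $D_N\ge-c_0\Delta$, inequality (5) also gives
$$
\sum_k\mathbb ES_k\lesssim\Delta/\lambda\lesssim R^2/K^2 .\tag{6}
$$

**Individual workers.** Unrolling the inner recursion gives
$$
u_t^i-y^i=-\eta\sum_{l<t}(1-1/M)^{t-1-l}g_l^i .
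$$
The difference $g_l^i-g_l$ equals $\nabla f_i(U_l)-\nabla f(U_l)$ plus a martingale difference. The second moment of the latter, averaged over $i$, is at most $\sigma^2/b\le nG^2$. Hence, for $t\le M$,
$$
\frac1n\sum_i\mathbb E\|(u_t^i-y^i)-(u_t-y)\|^2\le2\eta^2M^2\zeta^2+2\eta^2MnG^2\lesssim r^2 .
$$
The last step uses $\eta M=\chi R/(c_0GK^2)$ and $\eta^2MG^2\le R^2/K^3$.

Define $S_k^i$ as $S_k$ was defined, using worker $i$'s variables, and put $S_0^i=0$. Together with (6), we obtain
$$
\frac1n\sum_i\sum_k\mathbb ES_k^i\lesssim Kr^2 .\tag{7}
$$

**Bits.** We apply Lemma 1 to each message.

- In line 2 the guess is off by $(1-\theta_k)(x^i-Y^i)+\theta_k(z^i-Z^i)$. Since $\theta_k\le1/K$, its mean square is $\lesssim\mathbb ES_{k-1}^i+r^2$.
- In line 5 the mean squared error of the guess is $\lesssim K^2(\mathbb ES_k^i+r^2)$.
- In line 3 it is $\lesssim\mathbb E\|u_t^i-y^i\|^2+r^2$. For the output it is $\lesssim\mathbb ES_N^i+r^2$.

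By (7), lines 2 and 5 cost $O(dK)$ bits per worker in total. Line 3 and the output cost
$$
\lesssim KM\Big(1+\frac{dr^2}{ns^2}\Big)\lesssim\chi^2+d\,\frac{\chi^4}{K^3}+d\,\frac{\chi^6\zeta^2}{nG^2K^4}\lesssim\chi^2+dK,
$$
by the choice of $K$. The phase takes $6KMb\lesssim\chi^2b$ steps.

The value of $\chi$ doubles from phase to phase and stays below $2\kappa$. Summing the geometric series proves the theorem. ∎

### A.4 Proof of non-convex convergence (Theorem 3)

We use the online-to-non-convex conversion of Cutkosky et al. (2023) with restarted online gradient descent. Its guarantee is as follows. Let $F$ be differentiable and Lipschitz, with unbiased stochastic gradients of second moment at most $V^2$. Fix $D>0$, a block length $M$, and a multiple $N$ of $M$. The method queries points $w_1,\dots,w_N$ with $\|w_1\|\le D$ and $\|w_{t+1}-w_t\|\le2D$. A uniformly random block $I$ among the $N/M$ consecutive blocks satisfies
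$$
\mathbb E\Big\|\frac1M\sum_{t\in I}\nabla F(w_t)\Big\|\le\frac{F(0)-\inf F}{DN}+\frac{2V}{\sqrt M}.
$$

The worker runs this method on the smoothing $F$ of radius $s=\beta/8$. Take $M=\lceil64V^2/\varepsilon^2\rceil$ and $D=s/M$. Let $N$ be the least multiple of $M$ that is at least $4(\Delta+Gs)/(D\varepsilon)$. The right-hand side is then at most $\varepsilon/2$, and $N$ has the claimed order.

Let $j=\lceil M^{2/3}\rceil$, and start with $A=0$. At the first step and every $j$ steps afterwards, set $A:=\mathrm{Send}(w_t;A,jD)$, which costs $O(d)$ bits. At every step the server announces $\mathrm{Send}(w_t;A,s)$. This costs $O(1+dj^2/M^2)$ bits and supplies an unbiased estimate of $\nabla F(w_t)$. The average cost per step is $O(1+dM^{-2/3})$.

Output the first announced point $\hat x$ of block $I$. Gaussian noise of radius $s$ has norm above $2s$ with probability at most $e^{-d/2}\le\varepsilon/(8G)$. Conditioning the smoothing noise to have norm at most $2s$ therefore changes each $\nabla F(w_t)$ by at most $\varepsilon/4$.

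The block has diameter at most $2s$. So if the noise in $\hat x$ has norm at most $2s$, the average of the conditioned gradients belongs to $\partial_\beta f(\hat x)$. The remaining event contributes at most $\varepsilon/8$ to the expectation. The total is less than $\varepsilon$. ∎

### A.5 Proof of denoising (Lemma 2)

Condition on $x$. Put $\nu=s/\sqrt d$ and $\xi=(X-x)/(\nu\sqrt\rho)$, which is a standard Gaussian known to the worker.

Expand $\varphi(z)=\nabla f(x+\nu z)$ into Hermite components $\varphi_k$ of degree $k$. Then $\varphi_0=\nabla F(x)$ and $\sum_k\mathbb E\|\varphi_k(\xi)\|^2\le G^2$. For $0\le t<1$, let $\mu_t=N(t\xi,(1-t^2)I)$. Mehler's formula gives
$$
H(t):=\int\varphi\,d\mu_t=\sum_{k\ge0}t^k\varphi_k(\xi).
$$
We want $H(0)$, and the server can sample from $\mu_{\sqrt\rho}$.

**Extrapolation.** For $i=0,\dots,m$, put
$$
u_i=1-\frac{i}{md},\qquad t_i=\sqrt\rho\,u_i,\qquad c_i=\prod_{l\ne i}\frac{u_l}{u_l-u_i}.
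$$
The $c_i$ are the Lagrange weights for evaluation at $0$. They satisfy
$$
\sum_i|c_i|\le\sum_i\frac{(md)^m}{i!\,(m-i)!}\le(2ed)^m .
$$
The sum $\sum_ic_iu_i^k$ equals $1$ for $k=0$ and vanishes for $1\le k\le m$. For $k>m$, the interpolation remainder formula bounds its absolute value by $\binom k{m+1}\le2^k$. Since the $\varphi_k$ are orthogonal and $2\sqrt\rho\le1$,
$$
\mathbb E\Big\|\sum_ic_iH(t_i)-\nabla F(x)\Big\|^2\le G^2(2\sqrt\rho)^{2(m+1)} .\tag{8}
$$

**Sampling.** The server announces $X+\nu\sqrt{1-\rho}\,\omega_j$ for $j=1,\dots,Q$, where the $\omega_j$ are shared standard Gaussians. These points equal $x+\nu Z_j$, where, given $\xi$, the $Z_j$ are independent with law $\mu_{t_0}$.

Let $g_j$ be the oracle's answers, and let $W_i=d\mu_{t_i}/d\mu_{t_0}$. The worker computes
$$
\tilde g=\frac1Q\sum_{j=1}^Qg_j\sum_ic_iW_i(Z_j).
$$
Given $\xi$, its mean is $\sum_ic_iH(t_i)$.

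Write $\upsilon_i=1-t_i^2$. A Gaussian integral gives
$$
\mathbb E[W_i(Z_1)^2\mid\xi]=\Big(1-\frac{(\upsilon_i-\upsilon_0)^2}{\upsilon_0^2}\Big)^{-d/2}\exp\Big(\frac{(t_i-t_0)^2\|\xi\|^2}{2\upsilon_0-\upsilon_i}\Big).
$$
Here $\upsilon_0\ge15/16$, $0\le\upsilon_i-\upsilon_0\le1/(8d)$ and $|t_i-t_0|\le1/(4d)$. Averaging over $\xi$,
$$
\mathbb EW_i(Z_1)^2\le\Big(1-\frac1{56d^2}\Big)^{-d/2}\Big(1-\frac2{13d^2}\Big)^{-d/2}\le2 .
$$
The expected conditional variance of $\tilde g$ is therefore at most $2(G^2+\sigma^2)(2ed)^{2m}/Q$. Combining this with (8) proves the lemma. ∎

### A.6 Proof of the upper bound on bits (Theorem 4)

Start at $0$ and run phases $\Delta=GR,\,GR/2,\dots$, ending with the first phase that has $\Delta\le\varepsilon$. In every phase $\chi=GR/\Delta\le2\kappa$, so $d\ge\chi^3$. Set
$$
s=\frac\Delta{16G},\qquad\rho=\frac{d^{-9/m}}{16},\qquad r=s\sqrt{\rho/2},
$$
$$
K=\big\lceil512(\chi^2/\rho)^{1/3}\big\rceil,\qquad\theta=\frac1{Kd},\qquad\tau=\frac\Delta{32R}.
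$$
Then $r^2=\rho R^2/(512\chi^2)\ge R^2/K^3$ and $K\lesssim d^{3/m}\chi^{2/3}$. Choose $Q=(1+\sigma^2/G^2)\,d^{O(m)}$ so that the second term in Lemma 2 is at most the first.

All iterates lie in $B_R$. The error $X-x_t$ is the sum of one Gaussian noise of radius $r$ and at most $d$ independent ones of radius $r/\sqrt d$. Its radius is therefore at most $\sqrt2\,r=\sqrt\rho\,s$, and line 2 is well defined.

**An ideal run.** First replace $\tilde g_t$ by $\nabla F(x_t)$ in line 3, and suppose $f(x_0)-f^\star\le\Delta$. We have $\|z_t-x_t\|\le2R$ and $\|e_t\|\le\tau$. Smoothness of $F$ then gives
$$
F(x_{t+1})\le F(x_t)-\frac{\theta\Delta}4+\frac{\theta\Delta}{16}+32\,\theta^2\chi^2\sqrt d\,\Delta\le F(x_t)-\frac{\theta\Delta}8 ,
$$
where the last step uses $K\sqrt d\ge512\chi^2$.

Since $F(x_0)-\inf F\le17\Delta/16$, the run stops with $P_t$ empty at some $t<9Kd$. In particular $x^\star\notin P_t$, so some $l\le t$ satisfies $\langle g_l,x_l-x^\star\rangle<\Delta/4$. By convexity, $F(x_l)-F(x^\star)\le5\Delta/16$. Therefore
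$$
f(x_t)-f^\star\le F(x_t)-f^\star\le F(x_l)-f^\star\le6\Delta/16 .
$$
Rounding to the net adds at most $\Delta/16$. So the ideal run always halves the error bound.

**Coupling with the real run.** In the ideal run, the iterates and the stopping time depend only on $x_0$ and the vectors $e_t$. They are independent of the compression noise. Lemma 2 therefore applies to the unused estimates $\tilde g_t$ of that run, and gives
$$
\mathbb E\|\tilde g_t-\nabla F(x_t)\|\le2G\,d^{-9/2-9/(2m)} .
$$

Uniform distributions on two balls of radius $\tau$, with centers at distance $u$, have total variation distance at most $du/\tau$. This is because, for $u<\tau$, their intersection contains a ball of radius $\tau-u$.

Couple the real and ideal runs step by step. While they agree, use the same messages and oracle answers, and couple the two values of $g_t$ maximally. The probability that they first differ at time $t$ is at most $d/\tau$ times the expectation above, which is computed in the ideal run. The probability that they differ during the phase is thus
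$$
\lesssim Kd\cdot\frac d\tau\cdot G\,d^{-9/2-9/(2m)}\lesssim\chi^{5/3}d^{-5/2}.
$$

Summed over phases, this is $O(\kappa^{5/3}d^{-5/2})$. If the runs always agree, the final error is at most $\varepsilon/2$. Otherwise it is at most $2GR=2\kappa\varepsilon$. For $d\ge C\kappa^3$ with $C$ large, the expected error is at most $\varepsilon$.

**Bits in the real run.** For $l\le t$, the point $z_t$ lies in the convex set $P_l$, whose point of least norm is $z_l$. Hence
$$
\|z_t-z_l\|^2\le\|z_t\|^2-\|z_l\|^2 .\tag{9}
$$
This also holds for $l=-1$.

Divide the iterations into $O(K)$ blocks of length $d$. Let $A_j$ be the increase of $\|z_t\|^2$ during block $j$. Then $\sum_jA_j\le R^2$ on every run.

In line 6 the guess is off by $\theta\big((z_t-Z)-(x_t-X)\big)$. By (9), its mean square during block $j$ is $\lesssim\theta^2(\mathbb EA_j+R^2/K+r^2)$. Lemma 1 bounds the expected cost of each such message by
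$$
\lesssim1+\frac{d^2\theta^2}{r^2}\Big(\mathbb EA_j+\frac{R^2}K+r^2\Big)\lesssim1+\frac{K\,\mathbb EA_j}{R^2}.
$$

The two messages in line 1 cost $O(d)$ and $O(d+dK\,\mathbb EA_{j-1}/R^2)$ bits, where the second term is absent in the first block. Summing over blocks, and including the stop bits, gives $O(dK)$. Naming a point of the net takes $O(d\log(1+32\chi))=O(dK)$ further bits.

A phase therefore uses $O(d^{1+3/m}\chi^{2/3})$ expected bits and $O(KdQ)$ steps. Summing over the geometrically increasing values of $\chi$ proves the theorem. ∎
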